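# AugFix: The Minimax Rate of Training with Biased Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented data are plentiful but biased, while original data are unbiased but scarce. For a risk that satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$, Xu et al. (2020) proved that their algorithm AugDrop has excess risk of order $\kappa\log(n)/n$ after $n$ gradient evaluations on original data. We determine the optimal rate. If the label bias is $\delta_y$, the minimax excess risk is, up to absolute constants,
$$\frac{G^2}{\mu}\min\Big\{\delta_y^2,\ \frac{\delta_y}{\sqrt n},\ \frac{\kappa}{n}\Big\},$$
where $G$ bounds the gradients of the class losses and $\mu$ is the PL constant. The middle regime is new and does not involve the condition number. It is attained by a one-pass algorithm, AugFix, which spends the original gradients on learning a correction to the augmented labels. The matching lower bound holds even for algorithms that know the model and the augmented distribution and that revisit examples. We also obtain the optimal rates when both labels of an original input are available, and for label-preserving augmentation.

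## 1 Introduction

Data augmentation enlarges a training set at little cost, but it also changes the distribution that is being learned. Xu et al. (2020) studied this trade-off for smooth non-convex risks under the PL condition. In their label-mixing model, original and augmented inputs have the same law, and the two labels of an input differ by at most $\delta_y$.

They showed that training on augmented data alone gives excess risk $O(G^2\delta_y^2/\mu)$. Their main result (Theorem 1 there) concerns AugDrop, which trains first on augmented data and then on $n$ original examples. Its excess risk is
$$O\Big(\frac{G^2}{\mu_c}\cdot\frac{\kappa_c\log n}{n}\Big),\qquad \kappa_c=L/\mu_c, \tag{1}$$
where $L$ is the smoothness constant and $\mu_c\ge\mu$ is a local PL constant. Augmentation enters (1) only through $\mu_c$, which may equal $\mu$. Two questions remain.

- **Can the two sources together do better than the better of them alone?**
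- **What is the smallest excess risk that $n$ original gradients allow?**

We answer both. Our contributions are as follows.

- We design **AugFix**. Under the assumptions behind (1), it replaces $\kappa_c\log(n)/n$ by $\min\{\delta_y^2,\delta_y/\sqrt n,\kappa_c/n\}$. If an original input also comes with an augmented label, this improves to $\delta_y^2\min\{1/\sqrt n,\kappa_c/n\}$.
- We prove that both rates are minimax optimal, with no logarithmic gap, for every $n$, every $\delta_y$, and every $\kappa$ above an absolute constant.
- We prove the corresponding optimal rate for label-preserving augmentation.

## 2 Related Work

The first and last terms of our rate are known as upper bounds. The first is the error floor of biased SGD (Ajalloeian and Stich, 2020; Xu et al., 2020). The last is the rate of SGD with decreasing step sizes (Karimi et al., 2016; Khaled and Richtárik, 2023). Masiha et al. (2026) proved that its factor $\kappa$ is necessary when there are no auxiliary data.

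Prediction-powered methods use the auxiliary label of an original input as a control variate (Angelopoulos et al., 2023; Shoham et al., 2025; Sfyraki and Wang, 2026). This lowers the variance, and in our setting it leads to the term $\delta_y^2\kappa/n$, which still contains $\kappa$. Woodworth et al. (2023) exploit a proxy loss under a Hessian similarity assumption, which we do not make. To our knowledge, the two middle regimes and the lower bounds with auxiliary data are new.

Our label update borrows an idea from private multiplicative weights (Hardt and Rothblum, 2010) and multicalibration (Hébert-Johnson et al., 2018): repair a surrogate distribution on each test that it fails. The closest precedent is Ullman (2015), who used gradients of convex losses as the tests. Inequality (5) below is the classical energy bound for the least-mean-squares rule (Hassibi et al., 1996).

Hard instances that reveal one direction at a time were developed by Carmon et al. (2020) and Arjevani et al. (2023), and for PL functions by Yue et al. (2023) and Masiha et al. (2026). They hide directions inside the loss. In our lower bound the loss is public and only the labels are unknown, which calls for a different construction.

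## 3 Preliminaries and Notations

Original examples $(x,y)$ and augmented examples $(\tilde x,\tilde y)$ have labels in the probability simplex of $\mathbb R^K$. For a model $f(x;w)$ with $w\in\mathbb R^D$, let $p(x;w)=-\log\operatorname{softmax}f(x;w)$ and
$$\ell(y,x;w)=\langle y,p(x;w)\rangle+\mathcal R(w),\qquad \mathcal L(w)=\mathrm E\,\ell(y,x;w),\qquad \widetilde{\mathcal L}(w)=\mathrm E\,\ell(\tilde y,\tilde x;w).$$
Here $\mathcal R$ is a known differentiable regularizer, possibly zero. The minimum values of the two risks are $\mathcal L_*$ and $\widetilde{\mathcal L}_*$. Norms are Euclidean or spectral, and $\Pi_a$ is the projection onto the ball of radius $a$.

**Definition 1 (bounded gradients).** The Jacobian $\nabla p(x;w)\in\mathbb R^{K\times D}$ has norm at most $G$ for all $x,w$.

**Definition 2 (label-mixing).** The inputs $x$ and $\tilde x$ have the same law, and an original and an augmented label of the same input satisfy $\|y-\tilde y\|\le\delta_y$. We may take $0<\delta_y\le\sqrt2$.

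**Definition 3 (smoothness and PL).** A function $h$ is $(L,\mu)$-regular if $\nabla h$ is $L$-Lipschitz and $2\mu(h-\min h)\le\|\nabla h\|^2$. We write $\kappa=L/\mu$.

Xu et al. take $\mathcal R=0$, and our upper bounds include that case. We allow a regularizer because otherwise these definitions, read on all of $\mathbb R^D$, force $\mathcal L$ to be constant. Indeed, they would give $\mathcal L-\mathcal L_*\le G^2/(2\mu)$, while any positive gap grows exponentially along the gradient ascent flow. Masiha et al. (2026) use a similar flow argument.

As in Xu et al., put
$$\zeta=G\delta_y,\qquad \gamma_0=\zeta^2/(2\mu),\qquad \mathcal A=\{w:\widetilde{\mathcal L}(w)-\widetilde{\mathcal L}_*\le8\gamma_0\}.$$
Let $\mu_c\in[\mu,L]$ satisfy $2\mu_c(\mathcal L-\mathcal L_*)\le\|\nabla\mathcal L\|^2$ on $\mathcal A$.

**Definition 4 (calls).** An algorithm may draw independent augmented examples and evaluate the model on them freely. It reaches the i.i.d. original examples $(x_e,y_e)$, $e=1,2,\dots$, only through calls. A call names an index $e$ and a point $w$.

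- A *plain* call returns $\ell(y_e,x_e;w)$ and its gradient.
- A *paired* call returns $y_e$, an augmented label $\tilde y_e$ drawn given $x_e$, and $p(x_e;w)$ and $\nabla p(x_e;w)$.

AugDrop makes $n$ plain calls. To treat both kinds together, set
$$n_*=\begin{cases}n\delta_y^2&\text{(plain)},\\ n&\text{(paired)},\end{cases}\qquad \Phi(n_*,\kappa)=\min\Big\{1,\frac1{\sqrt{n_*}},\frac{\kappa}{n_*}\Big\}.$$

## 4 Main Results

This section treats label-mixing. Label-preserving augmentation is treated in Appendix A.

### 4.1 AugFix: Correcting Data Bias by Learning the Labels

The loss is linear in the label. For a function $r$ from inputs to $\mathbb R^K$, let $H_wr=\mathrm E[\nabla p(x;w)^\top r(x)]$. With $r_*(x)=\mathrm E[y\mid x]-\mathrm E[\tilde y\mid \tilde x=x]$, we have
$$\nabla\mathcal L(w)=\nabla\widetilde{\mathcal L}(w)+H_wr_*,\qquad \|r_*(x)\|\le\delta_y. \tag{2}$$
Thus one small function explains the gradient bias at every $w$. Whenever a guess $r$ gives a wrong gradient, the error supplies a direction that moves $r$ closer to $r_*$. The total progress available is $\delta_y^2$, however long the optimization path is. This is what removes the condition number.

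The algorithm has two subroutines, and both always use fresh examples.

**Probe$(w,q)$** is an unbiased estimate of $H_wr_*$ with mean squared error at most $\zeta^2/q$. It averages $qn_0$ independent terms.

- With plain calls, $n_0=\lceil2/\delta_y^2\rceil$. Each term is $\nabla\ell(y,x;w)-\nabla\ell(\tilde y,\tilde x;w)$ and has variance at most $2G^2$.
- With paired calls, $n_0=1$. Each term is $\nabla p(x;w)^\top(y-\tilde y)$ and has norm at most $\zeta$.

**Step$(r,u,q)$** draws $m_q$ augmented examples and sets
$$w\leftarrow w-\frac gL,\qquad g=\nabla\mathcal R(w)+u+\frac1{m_q}\sum_{i=1}^{m_q}\nabla p(\tilde x_i;w)^\top\big(\tilde y_i+r(\tilde x_i)\big).$$

The parameters are as follows. Let $S$ be the power of two in $[2\kappa_c,4\kappa_c)$. Let $k\ge0$ be the largest integer with $n_0\sum_{j=1}^k2^j\min\{2^j,S\}\le n$. Given a bound $\Delta$ on the initial gap and $\delta\in(0,1)$, put
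$$T_0=\lceil\kappa\log(1+\Delta/\gamma_0)\rceil,\qquad T_{\rm all}=T_0+\lceil\kappa\rceil+kS,\qquad m_q=\Big\lceil\frac{50q}{\delta_y^2}\log\frac{2T_{\rm all}}\delta\Big\rceil.$$

> **Algorithm 1: AugFix**
>
> **Stage I.** Starting from $w_1$, run Step$(0,0,1)$ for $T_0+\lceil\kappa\rceil$ iterations.
>
> **Stage II.** For $q=2,4,\dots,2^k$, run one epoch of $S$ steps.
>
> - If $q<S$, set $r=0$ and repeat the following round $q$ times.
>   1. Run Step$(r,0,q)$ for $S/q$ iterations. Draw $\bar w$ uniformly from their starting points.
>   2. With $q$ fresh augmented inputs, set $d=\mathrm{Probe}(\bar w,q)-\frac1q\sum_{i=1}^q\nabla p(\tilde x_i;\bar w)^\top r(\tilde x_i)$.
>   3. Replace $r$ by the function $x\mapsto\Pi_{\delta_y}\big(r(x)+G^{-2}\nabla p(x;\bar w)\,d\big)$.
> - If $q\ge S$, repeat $S$ times: set $u=\Pi_\zeta(\mathrm{Probe}(w,q))$ and run Step$(0,u,q)$.
>
> **Output** the last iterate $\widehat w$.

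The following theorem is proved in Appendix B.

**Theorem 1.** *Assume Definitions 1 and 2. Let $\mathcal L$ be $(L,\mu)$-regular with $\mathcal L(w_1)-\mathcal L_*\le\Delta$. AugFix makes at most $n$ calls, each on a new example.*

*(a) When run with $\mu_c=\mu$, it satisfies*
$$\mathrm E[\mathcal L(\widehat w)-\mathcal L_*]\le 2^{11}\,\frac{G^2\delta_y^2}{\mu}\,\Phi(n_*,\kappa).$$

*(b) Suppose also that $\widetilde{\mathcal L}$ is $(L,\mu)$-regular with $\widetilde{\mathcal L}(w_1)-\widetilde{\mathcal L}_*\le\Delta$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which all iterates of Stage II lie in $\mathcal A$, and*
$$\mathrm E\big[(\mathcal L(\widehat w)-\mathcal L_*)\mathbf 1_{\mathcal E}\big]\le 2^{11}\,\frac{G^2\delta_y^2}{\mu_c}\,\Phi(n_*,\kappa_c).$$

**Remark.** With plain calls, (b) is of order $(G^2/\mu_c)\min\{\delta_y^2,\delta_y/\sqrt n,\kappa_c/n\}$, so it is always at least a factor $\log n$ below (1) in order. The gain can be polynomial. At $\delta_y^2=\kappa/n$, biased SGD and optimally tuned SGD both guarantee $G^2\kappa/(\mu n)$, whereas AugFix guarantees $G^2\sqrt\kappa/(\mu n)$.

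The algorithm runs in polynomial time. To reach accuracy $\varepsilon$ it draws $O(n)+\widetilde O(\kappa/\delta_y^2+\kappa_cG^2/(\mu_c\varepsilon))$ augmented examples. It stores $r$ as a list of pairs $(\bar w,d)$, so evaluating $r(x)$ takes fewer than $S$ Jacobian–vector products.

### 4.2 A Matching Lower Bound

The following theorem is proved in Appendices C and D.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Fix $G,\mu>0$, $L\ge\kappa_0\mu$, $\delta_y\in(0,\sqrt2]$, $n\ge1$, and either kind of call. There is a finite family of four-class problems that satisfy Definitions 1 and 2 and in which both risks are $(L,\mu)$-regular. They share the same model, quadratic regularizer and augmented distribution. Every randomized algorithm that makes at most $n$ calls has, on some member of the family,*
$$\mathcal L(\widehat w)-\mathcal L_*\ge c\,\frac{G^2\delta_y^2}{\mu}\,\Phi(n_*,\kappa)$$
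*with probability at least $3/4$.*

**Remark.** The algorithm may know the family, compute without limit, and call the same example many times. The lower bound therefore covers multi-epoch and variance-reduced methods, with $n$ counting their evaluations on original examples.

The two theorems also locate the useful range of the bias. Take plain calls and $n\ge\kappa$. Augmentation improves the worst-case order $\kappa/n$ exactly when $\delta_y^2\ll\kappa^2/n$. Original data improve the order $\delta_y^2$ exactly when $\delta_y^2\gg1/n$. Between these thresholds, the combination beats both sources. Comparing the sources one at a time, as Xu et al. do, gives instead a single threshold near $\kappa\log(n)/n$.

There is no conflict with their MixLoss bound, which additionally assumes $\mathcal L_*=0$ and a PL condition on a modified loss.

## 5 Conclusions and Future Work

We have determined, up to absolute constants, the excess risk achievable with biased augmented data and $n$ gradient evaluations on original data. The optimal method learns the bias as a function of the input and reuses it along the optimization path.

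Our results are theoretical, and we report no experiments. The lower bound counts evaluations rather than distinct examples. It does not limit methods that store $n$ examples and query each of them without charge, as in adaptive data analysis (Gribelyuk et al., 2026). Our hard instances have exponential dimension, and the optimal rate in small dimension is left open.

## Appendix A. Main Results for Label-Preserving Augmentation

Now let the labels have the same conditional law in both sources, and let the input laws satisfy $\mathrm{KL}(\mathbb P_x\|\mathbb P_{\tilde x})\le\delta_P$. The following theorem is proved in Appendix E.

**Theorem 3.** *Assume Definition 1, let $\mathcal L$ be $(L,\mu)$-regular with a known bound on the initial gap, and let $0<\delta_P\le1$. Some algorithm with $n$ plain calls has expected excess risk*
$$O\Big(\frac{G^2}{\mu}\min\Big\{\delta_P,\sqrt{\frac{\delta_P}{n}},\frac\kappa n\Big\}\Big).$$
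*For $\kappa\ge\kappa_0$ this rate is optimal in the sense of Theorem 2.*

**Remark.** This algorithm reweights the augmented data by rejection sampling. Unlike AugFix, it may need exponentially many augmented examples.

## Appendix B. Proof of Theorem 1

By (2), the direction used in step $t$ is
$$g_t=\nabla\widetilde{\mathcal L}(w_t)+(H_{w_t}r+u)+z_t=\nabla\mathcal L(w_t)-e_t+z_t, \tag{3}$$
where $z_t$ is the mini-batch error and $e_t=H_{w_t}(r_*-r)-u$. One of $r,u$ is always zero, so $\|H_{w_t}r+u\|\le\zeta$.

The mini-batch summands have norm at most $(1+\sqrt2)G$. Hence $z_t$ is, conditionally on the past, an average of $m_q$ independent centered vectors of norm at most $5G$. This gives $\mathrm E\|z_t\|^2\le\zeta^2/q$. Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives $\Pr(\|z_t\|\ge s)\le2\exp(-m_qs^2/(50G^2))$. So the event
$$\mathcal E=\{\|z_t\|^2\le\zeta^2/q\text{ at every step, with that step's }q\}$$
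has probability at least $1-\delta$.

We will also use that every $L$-smooth $h$ satisfies
$$h(w-g/L)\le h(w)-\frac{\|\nabla h(w)\|^2}{2L}+\frac{\|g-\nabla h(w)\|^2}{2L}. \tag{4}$$

**Lemma 1.** *In the epoch with parameter $q$, we have $\sum_t\mathrm E\|e_t\|^2\le3S\zeta^2/q$.*

*Proof.* If $q\ge S$, the claim follows from the accuracy of Probe, because $\Pi_\zeta$ is nonexpansive and $\|H_wr_*\|\le\zeta$.

Let $q<S$. Write $r_i,\bar w_i,d_i$ for the quantities of round $i$, and put $\bar e_i=H_{\bar w_i}(r_*-r_i)$. Let $\|\cdot\|_2$ be the $L^2$ norm under the input law. Since $\|r_*(x)\|\le\delta_y$, projection does not increase the distance to $r_*$. Therefore
$$G^2\big(\|r_{i+1}-r_*\|_2^2-\|r_i-r_*\|_2^2\big)\le-2\langle\bar e_i,d_i\rangle+\|d_i\|^2=\|d_i-\bar e_i\|^2-\|\bar e_i\|^2.$$
Summing from $r_1=0$ gives
$$\sum_{i=1}^q\|\bar e_i\|^2\le\zeta^2+\sum_{i=1}^q\|d_i-\bar e_i\|^2. \tag{5}$$
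The vector $d_i$ is the difference of two conditionally independent unbiased estimates, each with variance at most $\zeta^2/q$. So the right side of (5) has expectation at most $3\zeta^2$. Since $\bar w_i$ is uniform, $\mathrm E\|\bar e_i\|^2$ is the average of $\mathrm E\|e_t\|^2$ over the $S/q$ steps of round $i$. ∎

*Proof of (b).* On $\mathcal E$, every step has $\|g_t-\nabla\widetilde{\mathcal L}(w_t)\|\le2\zeta$. By (4) and the PL condition, the gap of $\widetilde{\mathcal L}$ after $t$ steps is at most $e^{-t/\kappa}\Delta+4\gamma_0$. This is at most $5\gamma_0$ for $t\ge T_0$, so from then on all iterates lie in $\mathcal A$.

In Stage I we also have $\|g_t-\nabla\mathcal L(w_t)\|\le2\zeta$ on $\mathcal E$. Hence the gap of $\mathcal L$ is at most $5\gamma_0$ after $T_0$ steps. In the next $\lceil\kappa\rceil$ steps we may use the constant $\mu_c$. Stage I therefore ends with a gap of at most
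$$5\gamma_0e^{-\mu_c/\mu}+2\zeta^2/\mu_c\le5\zeta^2/\mu_c.$$

In Stage II, (3) and (4) give on $\mathcal E$
$$\mathcal L(w_{t+1})-\mathcal L_*\le\Big(1-\frac1{\kappa_c}\Big)(\mathcal L(w_t)-\mathcal L_*)+\frac{\|e_t\|^2+\|z_t\|^2}{L}.$$
Let $D_j$ be the expectation of $\mathbf 1_{\mathcal E}$ times the gap after $j$ epochs. By Lemma 1 and $2\kappa_c\le S<4\kappa_c$,
$$D_j\le\frac{D_{j-1}}4+\frac{16\zeta^2}{\mu_c2^j}.$$
Induction gives $D_j\le32\zeta^2/(\mu_c2^j)$.

An epoch makes $n_0q\min\{q,S\}$ calls, so the budget is respected. Put $q=2^k$. Maximality of $k$ and $\lceil2/\delta_y^2\rceil\le4/\delta_y^2$ give
$$n_*/4\le n/n_0<4q\min\{2q,S\}.$$
Thus $1/q\le\min\{1,\sqrt{32/n_*},64\kappa_c/n_*\}\le64\,\Phi(n_*,\kappa_c)$, which proves (b).

*Proof of (a).* The constant $\mu$ is valid everywhere, so neither $\mathcal A$ nor $\mathcal E$ is needed. In Stage I, $\mathrm E\|g_t-\nabla\mathcal L(w_t)\|^2\le4\zeta^2$. The same recursions for $\mathcal L$ then hold in expectation without the indicator. ∎

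## Appendix C. Technical Results for the Hard Functions

We construct functions $F_\sigma$ whose approximate minimization reveals much of a hidden string $\sigma$ of length $T$. Descent uncovers the letters in order. When a dyadic interval of letters is complete, a single coordinate records the prefix found so far, and the terms inside the interval are switched off. As a result, only a bounded number of terms per scale are in play at any point. Below, $C$ denotes absolute constants.

### C.1 Construction

Let $T\ge2$ be a power of two and let $\Sigma$ be an alphabet of size $2^{40}$. The letter $I$ ranges over the dyadic subintervals of $[T]=\{1,\dots,T\}$. The left and right halves of $I$ are $I'$ and $I''$.

A *node* is a pair $v=(I,\tau)$ with $\tau\in\Sigma^{\max I}$, and its size is $|v|=|I|$. The vector $w$ has one coordinate per node, and $w_I$ is the block of nodes with interval $I$. For $\sigma\in\Sigma^T$, let $V_\sigma$ be the set of nodes whose string is a prefix of $\sigma$. It has one node per interval.

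Fix $\sigma$, and let $u_I$ be the unit vector of that node in block $I$. Put
$$\lambda_I=|I|^{3/4},\qquad \rho_I=\|w_I\|/\lambda_I,\qquad s_I=\langle u_I,w_I\rangle/\lambda_I.$$
Let $W_I=200$ for singletons and $W_I=2W_{I'}+200\lambda_I$ otherwise. Then $200|I|\le W_I\le C|I|$.

Fix a smooth function $\psi$ that is $0$ on $(-\infty,0]$, strictly increasing on $[0,1]$, and $1$ on $[1,\infty)$. Write
$$\psi_j(t)=\psi(t-j),\qquad \bar\psi_j=1-\psi_j,\qquad \theta(s)=7\int_0^s\psi_1.$$
Define recursively
$$\begin{aligned}
o_I&=\psi_2(s_I)\,\psi_5(\rho_I)\,\bar\psi_8(\rho_I),\\
Q_I&=\Gamma_{I'}+o_{I'}\Gamma_{I''}+7\,o_{I'}o_{I''}\lambda_I(s_I+5),\\
\Gamma_I&=\bar\psi_8(\rho_I)\big[\lambda_I\theta(s_I)+\psi_4(\rho_I)\psi_2(s_I)W_I\big]+\bar\psi_4(\rho_I)\,Q_I.
\end{aligned}$$
For singletons, read $\Gamma_{I'}=\Gamma_{I''}=0$ and $o_{I'}=o_{I''}=1$. Since $|s_I|\le\rho_I$ and $\theta(9)\le56$, induction gives
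$$0\le Q_I\le W_I\ \text{ if }\rho_I\le5,\qquad 0\le\Gamma_I\le W_I+56\lambda_I. \tag{6}$$
The hard function is
$$F_\sigma=F_0-\Gamma_{[T]},\qquad F_0(w)=\sum_I\frac{\|w_I\|^2}{2\lambda_I}.$$

To unroll the recursion, set $\omega_{[T]}=1$, $\omega_{I'}=\omega_I\bar\psi_4(\rho_I)$ and $\omega_{I''}=\omega_{I'}o_{I'}$. Then $\Gamma_{[T]}=\sum_{v\in V_\sigma}U_v$, where the node $v$ with interval $I$ has
$$U_v=\omega_I\Big(\bar\psi_8(\rho_I)\big[\lambda_I\theta(s_I)+\psi_4(\rho_I)\psi_2(s_I)W_I\big]+7\bar\psi_4(\rho_I)\,o_{I'}o_{I''}\lambda_I(s_I+5)\Big). \tag{7}$$
Strict ancestors of $I$ enter (7) only through their norms. Every other interval in (7) ends no later than $I$. Thus $U_v$ depends only on the string of $v$, and (7) defines one function $U_v$ for every node, independently of $\sigma$.

Call $v=(I,\tau)$ *lit* at $w$ if $w_v/\lambda_I>1$ and $\rho_I<9$. Each interval has at most 81 lit nodes, and $o_I>0$ forces the corresponding node to be lit. Call $v$ *active* if, with all quantities computed from $\tau$, we have $\omega_I>0$ and either $v$ is lit or $o_{I'}o_{I''}>0$.

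### C.2 Properties

**Lemma 2.** *At every $w$, at most $C$ nodes of each size are active. For an inactive node, $U_v$, $\nabla U_v$ and $\nabla^2U_v$ vanish at $w$. For every node,*
$$|U_v|\le C|v|,\qquad\|\nabla U_v\|\le C|v|^{1/4},\qquad\|\nabla^2U_v\|\le C|v|^{-1/2}.$$

*Proof.* Suppose two active nodes have distinct intervals $I_1<I_2$ of equal size that are not siblings. Let $J$ be the left half of their smallest common ancestor, so that $J\supsetneq I_1$. Then $\omega_{I_1}>0$ requires $\rho_J<5$, while $\omega_{I_2}>0$ requires $\rho_J>5$. This is impossible, so at most two intervals of each size carry active nodes.

Next we count strings. If $|I|>1$, an active node $(I,\tau)$ has $(I,\tau)$ or $(I'',\tau)$ lit, which leaves at most 162 strings. If $I=\{t\}$ with $t>1$, then $\omega_I$ contains a factor $o_J$ with $\max J=t-1$, which leaves at most $81|\Sigma|$ strings. For $t=1$ there are $|\Sigma|$ strings.

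The functions $\psi_j$, $\bar\psi_j$ and $\theta$ have vanishing derivatives wherever they vanish. For an inactive node, each of the three products in (7) contains such a vanishing factor.

Finally, each product is $O(|I|)$ times a product of factors bounded by one. Each factor depends on a single block $J$ with $|J|\ge|I|/2$, and there are $O(1)$ factors per size. Such a factor has gradient $O(1/\lambda_J)$ and Hessian $O(1/\lambda_J^2)$, since the functions of $\rho_J$ are constant near zero. The sum of $1/\lambda_J$ over the factors is $O(1/\lambda_I)$. The product rule now bounds the gradient by $C|I|/\lambda_I$ and the Hessian by $C|I|/\lambda_I^2$. ∎

**Lemma 3.** *For all $w$, $F_\sigma(w)-\min F_\sigma\le CT\|\nabla F_\sigma(w)\|^2$.*

*Proof.* First suppose $\|\nabla F_\sigma(w)\|\le0.1$. We show by induction on $|I|$ that
$$\omega_I=1\quad\Longrightarrow\quad 6.9\le s_I\le\rho_I<8,\ \text{ and hence }o_I=1. \tag{8}$$

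Let $\omega_I=1$. As a function of $w_I$, the reward $\Gamma_{[T]}$ equals $\Gamma_I+No_I$ plus a constant, where $N\ge0$ does not depend on $w_I$. (For the root, $N=0$. Otherwise $N\ge0$ follows from (6) and the fact that the parent has $\rho\le4$.)

Drop the index $I$ and put $z=w_I/\lambda$. Then $\nabla_{w_I}F_\sigma=Az-Bu$, where $A=1$ for $\rho\le4$ and in general
$$\begin{aligned}
\lambda B&=\bar\psi_8(\rho)\big[\lambda\theta'(s)+\psi_2'(s)\big(\psi_4(\rho)W+\psi_5(\rho)N\big)\big]+7\lambda\bar\psi_4(\rho)\,o_{I'}o_{I''},\\
\lambda\rho(1-A)&=\psi_4'(\rho)\big(\psi_2(s)W-Q\big)+\psi_5'(\rho)\psi_2(s)N-\psi_8'(\rho)\big[\lambda\theta(s)+\psi_2(s)(W+N)\big].
\end{aligned}$$
In particular $B\ge0$. By (6), we have $A\ge1$ if $s\le2$ or $\rho\ge6$, and $A\le1$ if $s\ge3$ and $\rho\le8$. The gradient bound gives $|As-B|\le0.1$ and $|A|\,\|z-su\|\le0.1$. There are three cases.

- *Case $s\le2$.* Here $A\ge1$, so $\|z-su\|\le0.1$ and $s\ge-0.1$. Hence $\rho<4$ and $A=1$. If $|I|>1$, then $\omega_{I'}=1$, and induction gives $o_{I'}=1$, then $\omega_{I''}=1$, then $o_{I''}=1$. For singletons, $o_{I'}=o_{I''}=1$ by convention. So $B\ge7$, which contradicts $|As-B|\le0.1$.
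- *Case $s>2$ and $\rho\ge8$.* Again $A\ge1$, so $s\ge7.9$. Then $B\le7$, which is a contradiction.
- *Case $s>2$ and $\rho<8$.* Here $B\ge7$. So $u$ lies within $1/70$ of the line through $z$, and $s\ge0.99\rho$. Either $\rho\le4$ or $s\ge3$, and both give $A\le1$. Thus $s\ge As\ge6.9$.

This proves (8). Applied to the root, it places $w$ in the open set $\{s_{[T]}>6,\ \rho_{[T]}<8\}$. On this set, $F_\sigma$ is $F_0$ plus an affine function. This quadratic is $(1/T)$-strongly convex, and its minimizer $w^\sigma=7\lambda_{[T]}u_{[T]}$ lies in the set.

The function $F_\sigma$ is coercive, and all its critical points lie in the same set. So $w^\sigma$ is its global minimizer. Strong convexity of the quadratic gives the claim with constant $T/2$.

Now suppose $\|\nabla F_\sigma(w)\|>0.1$. By (6), the gap is at most $F_0(w)+CT$. Blocks with $\rho_I\le9$ contribute at most $41\sum_I\lambda_I\le CT$ to $F_0$. Every other block has $\nabla_{w_I}F_\sigma=w_I/\lambda_I$, so these blocks together contribute at most $T\|\nabla F_\sigma\|^2/2$. The claim follows because $1<100\|\nabla F_\sigma\|^2$. ∎

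**Lemma 4.** *For each $w$, the fraction of $\sigma\in\Sigma^T$ with $F_\sigma(w)-\min F_\sigma<100T$ is at most $2^{-16T}$.*

*Proof.* Let $I=[T]$. Since $\theta(7)\ge35$, we have $\min F_\sigma\le F_\sigma(w^\sigma)\le-W_I$. Suppose the nodes of $V_\sigma$ at $I$ and $I'$ are both unlit. Then $\Gamma_I\le\Gamma_{I'}\le W_I/2$ by (6), so the gap is at least $W_I/2\ge100T$. The remaining strings form a fraction at most $162|\Sigma|^{-T/2}\le2^{-16T}$. ∎

Put $\beta_v=|v|^{1/3}$. Summing Lemma 2 over the sizes and using Lemma 3, we obtain an absolute constant $C_1\ge1$ such that
$$\|\nabla^2F_\sigma\|\le C_1,\qquad \sum_v\frac{\|\nabla U_v\|}{\beta_v}\le C_1,\qquad F_\sigma-\min F_\sigma\le C_1T\|\nabla F_\sigma\|^2. \tag{9}$$
We also have
$$\sum_{v\in V_\sigma}\beta_v^2\le T\sum_{j\ge0}2^{-j/3}\le5T. \tag{10}$$

## Appendix D. Proof of Theorem 2

### D.1 The learning problems

Let $\kappa_0=4C_1^2$. Take a power of two $T\in[2,\kappa/(2C_1^2)]$ and a number $a\in(0,1/100]$, both to be chosen later. Set
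$$\eta=\frac{\delta_y}6,\qquad g=\frac G{4C_1},\qquad \alpha=\frac{g\eta a}{\sqrt T},\qquad b=\frac{\alpha}{2C_1\mu T},\qquad \phi_v(w)=\frac{b\,U_v(w/b)}{\beta_v}.$$

An input is $x=(\xi_v,\nu_v)_v$, with all entries independent. Each $\xi_v$ is a uniform sign, and each $\nu_v$ has density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Given $x$, draw a sign $\epsilon$ with mean
$$h_\sigma(\xi)=a\,\operatorname{Im}\prod_{v\in V_\sigma}\Big(1+\frac{\mathrm i\,\beta_v\xi_v}{\sqrt T}\Big).$$
By (10), this product has modulus at most $e^{5/2}<15$ whenever all $|\xi_v|\le1$. So the mean is valid. The function $h_\sigma$ is odd and multilinear, and $\mathrm E[\epsilon\xi_v]=(a\beta_v/\sqrt T)\mathbf 1\{v\in V_\sigma\}$.

The labels are
$$\tilde y=(\tfrac12,\tfrac14,\tfrac14,0),\qquad y=\tilde y+\eta\epsilon\,(0,1,-1,0).$$
They lie in the simplex because $\eta<1/4$, and they satisfy Definition 2. Define
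$$p_1=C_0+2g\sum_v\nu_v\phi_v,\qquad p_2=C_0-\frac g2\sum_v\xi_v\phi_v,\qquad p_3=C_0+\frac g2\sum_v\xi_v\phi_v.$$
The sums are bounded, so we can choose $C_0$ such that $\sum_{j\le3}e^{-p_j}\le1/2$ everywhere. Let $p_4=-\log(1-\sum_{j\le3}e^{-p_j})$ and $f=-p$. Then $p=-\log\operatorname{softmax}f$, and $\|\nabla p_4\|\le\max_{j\le3}\|\nabla p_j\|$. By (9), each of the four rows of $\nabla p$ has norm at most $G/2$, so Definition 1 holds.

Take $\mathcal R(w)=\alpha bF_0(w/b)$. With $\chi_v=\epsilon\xi_v$,
$$\ell(y,x;w)=C_0+\mathcal R(w)+g\sum_v(\nu_v-\eta\chi_v)\phi_v(w). \tag{11}$$
Taking expectations gives
$$\mathcal L(w)=C_0+\alpha bF_\sigma(w/b),\qquad \widetilde{\mathcal L}(w)=C_0+\mathcal R(w).$$
By (9), $\mathcal L$ has PL constant $\mu$ and smoothness constant $\alpha C_1/b=2C_1^2\mu T\le L$. The Hessian of $\widetilde{\mathcal L}$ has eigenvalues in $[\alpha/(bT),\alpha/b]\subset[\mu,L]$. Only the law of $y$ given $x$ depends on $\sigma$.

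### D.2 The information in $n$ calls

Let $\sigma$ be uniform. Since $h_\sigma$ is odd, $(\epsilon,\chi)$ has density $1+h_\sigma(\chi)$ with respect to independent uniform signs. In particular, $(\epsilon,\nu)$ is independent of $(\sigma,\chi)$.

Give each example one *symbol* per node. For plain calls the symbol is $Z_v=\nu_v-\eta\chi_v$. For paired calls it is $Z_v=\chi_v$, and we treat $(\epsilon,\nu)$ as part of the algorithm's own randomness.

By Lemma 2 and the formulas above, a call at $w$ can be answered from the symbols of the nodes that are active at $w/b$. We reveal these symbols one at a time, skipping those already known. Fix the algorithm's randomness, and let $Y$ be the sequence of all revealed symbols.

Let $P_0$ be the law obtained with $a=0$ in $h_\sigma$, and put $\widehat\chi_v=\mathrm E_0[\chi_v\mid Z_v]$. Under $P_0$, the $\widehat\chi_v$ are independent, centered, and bounded by one. Let $\iota$ be their variance. For paired calls, $\iota=1$. For plain calls, with $\varphi_\pm=\varphi(\cdot\pm\eta)$,
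$$\iota=\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\eta^2\int\big((\sqrt\varphi)'\big)^2=\pi^2\eta^2\le\delta_y^2.$$
In both cases $n\iota\le n_*$.

**Lemma 5.** *The mutual information satisfies $\mathrm I(\sigma;Y)\le2T\log2+Ca^2n\iota/T$.*

*Proof.* Large nodes carry strong signals, but few of them belong to $V_\sigma$. We account for them through a random set that is used only in the analysis. Let $V'$ contain $V_\sigma$, and let it contain each other node $v$ independently with probability $1/|v|$. Comparing with the law that includes every node independently with probability $1/|v|$ gives
$$\mathrm I(\sigma;V')\le\sum_I\log|I|\le T\log2\sum_{j\ge0}j2^{-j}=2T\log2.$$
It remains to bound $\mathrm I(\sigma;Y\mid V')$.

Attach the factor $1+\mathrm i\beta_v\widehat\chi_v/\sqrt T$ to each revealed symbol. Its modulus lies in $[1,\sqrt2]$. For each example $e$, define three products.

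- $\Lambda_e$ is the product of its revealed factors with $v\in V_\sigma$. Thus $|\Lambda_e|<15$.
- $\Lambda'_e$ is the product of its revealed factors with $v\in V'$, taken in the order of revelation and frozen once its modulus exceeds 30. Thus $|\Lambda'_e|<50$.
- $N_e$ is the product of those factors of $\Lambda'_e$ that have $v\notin V_\sigma$. Thus $|N_e|<50$.

Under $P_0$, all three products evolve as martingales. Put $M_e=1+a\operatorname{Im}\Lambda_e$ and $M'_e=1+a\operatorname{Im}\Lambda'_e$. Both lie in $[1/2,3/2]$.

By multilinearity, the law of $Y$ given $\sigma$ has density $\prod_eM_e$ with respect to $P_0$. The product $\prod_eM'_e$ is also a probability density, because each revelation changes at most one factor, by a martingale increment. This second density is determined by $V'$ alone. Hence
$$\mathrm I(\sigma;Y\mid V')\le\sum_e\mathrm E\log(M_e/M'_e).$$

If $\Lambda'_e$ was never frozen, then $\Lambda'_e=\Lambda_eN_e$. If it was frozen, then $|N_e|>2$. In both cases,
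$$|M_e-M'_e|\le65a\,|N_e-1|.$$

Now condition on $\sigma$, on $V'$, and on all symbols of the other examples. The revealed symbols of example $e$ then have density $M_e$ with respect to $P_0$, and $M'_e$ is another density. Let $X_e$ be the sum of $\beta_v^2$ over its revealed nodes in $V'\setminus V_\sigma$. We bound the KL divergence by the $\chi^2$ divergence, use orthogonality of the increments of $N_e$, and then use $M_e\ge1/2$. This gives
$$\mathrm E\log\frac{M_e}{M'_e}\le2\,\mathrm E_0(M_e-M'_e)^2\le Ca^2\,\mathrm E_0|N_e-1|^2\le\frac{Ca^2\iota}{T}\,\mathrm E_0X_e\le\frac{2Ca^2\iota}{T}\,\mathrm EX_e.$$

Finally, remove the conditioning. Given $\sigma$, the set $V'$ is independent of $Y$. So each call contributes at most
$$\sum_{v\text{ active}}\frac{\beta_v^2}{|v|}\le C\sum_{j\ge0}2^{-j/3}\le C$$
to $\mathrm E\sum_eX_e$, by Lemma 2. Summing over the $n$ calls proves the lemma. ∎

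### D.3 Completion of the proof

Choose $a^2=c_0\min\{1,T^2/n_*\}$. Here $c_0\le10^{-4}$ is an absolute constant small enough that Lemma 5 gives $\mathrm I(\sigma;Y)\le3T\log2$. Fano's inequality and Lemma 4 give
$$\Pr\big(F_\sigma(\widehat w/b)-\min F_\sigma<100T\big)\le\frac{\mathrm I(\sigma;Y)+\log2}{16T\log2}\le\frac14.$$
Averaging over the algorithm's randomness, we find a $\sigma$ for which, with probability at least $3/4$,
$$\mathcal L(\widehat w)-\mathcal L_*\ge100T\alpha b=\frac{50\alpha^2}{C_1\mu}\ge c\,\frac{G^2\delta_y^2}{\mu}\min\Big\{\frac1T,\frac T{n_*}\Big\}.$$

Take for $T$ the largest power of two not exceeding $\min\{\kappa/(2C_1^2),\max\{2,\sqrt{n_*}\}\}$. If $n_*\le4$, the last minimum in the display equals $1/2$. Otherwise it equals $T/n_*$, which is at least a constant times $\min\{n_*^{-1/2},\kappa/n_*\}$. ∎

## Appendix E. Proof of Theorem 3

*Upper bound.* Let $P$ and $\widetilde P$ be the joint laws of an original and an augmented example, so that $\mathrm{KL}(P\|\widetilde P)\le\delta_P$. For $z=(x,y)$ put $\Psi(z;w)=\nabla p(x;w)^\top y$, which has norm at most $G$.

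Run AugFix with plain calls, $\mu_c=\mu$ and the parameter value $\delta_y=\sqrt{2\delta_P}$. Pinsker's inequality gives $\|\nabla\mathcal L-\nabla\widetilde{\mathcal L}\|\le\zeta$. So Stage I and the epochs with $q\ge S$ are analyzed as before.

In an epoch with $q<S$, replace $r_i$ by a distribution $\widetilde P_i$, starting from $\widetilde P_1=\widetilde P$. Round $i$ draws its mini-batches from $\widetilde P_i$, without label correction. Let $d_i$ be the plain Probe at $\bar w_i$, with its augmented examples drawn from $\widetilde P_i$. It estimates $\bar e_i=\mathrm E_P\Psi(\cdot;\bar w_i)-\mathrm E_{\widetilde P_i}\Psi(\cdot;\bar w_i)$ with mean squared error at most $\zeta^2/q$. Update
$$\mathrm d\widetilde P_{i+1}\propto\exp\big(G^{-2}\langle d_i,\Psi(\cdot;\bar w_i)\rangle\big)\,\mathrm d\widetilde P_i.$$
The weights are bounded, so rejection sampling applies. Hoeffding's lemma gives
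$$2G^2\big(\mathrm{KL}(P\|\widetilde P_{i+1})-\mathrm{KL}(P\|\widetilde P_i)\big)\le-2\langle d_i,\bar e_i\rangle+\|d_i\|^2.$$
Since $2G^2\delta_P=\zeta^2$, summing over $i$ gives (5). Lemma 1 and the proof of Theorem 1(a) now apply with $n_*=2n\delta_P$.

*Lower bound.* In Appendix D, let the input be $x=\xi$. Let it be uniform for augmented data and have density $1+h_\sigma(\xi)$ for original data. The KL divergence is at most $\mathrm E_0h_\sigma^2\le225a^2$.

Use two classes and the constant label $(1,0)$. Put $p_1=C_0-g\sum_v\xi_v\phi_v$ and $p_2=-\log(1-e^{-p_1})$, and take $\alpha=ga/\sqrt T$ in the definitions of $b$ and $\mathcal R$. The two risks have the same form as before, and Lemma 5 holds with $Z_v=\xi_v$ and $\iota=1$.

Choose $a^2=c_0\min\{\delta_P,T^2/n\}$. The divergence is then at most $\delta_P$, and the argument of Section D.3 gives excess risk at least
$$c\,\frac{G^2\delta_P}{\mu}\min\Big\{\frac1T,\frac T{n\delta_P}\Big\}.$$
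The same choice of $T$, with $n_*=n\delta_P$, completes the proof. ∎
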